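# Sharp Limits of Reweighting in Just-Identified Two-Stage Least Squares with Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage least squares (TSLS) can be applied to right-censored log event times by replacing them with synthetic outcomes built from the Kaplan–Meier estimator. Zhuang, Zhou, Zhou and Li (2025) refine this procedure with inverse-variance weights in the second stage and a corrected variance estimator. This paper determines how much such refinements can achieve in the accelerated failure time model with one instrument, bounded covariates and errors, independent censoring and sufficient follow-up. We obtain exact worst-case ratios of asymptotic variances. If the synthetic construction inflates conditional variances by at most $\kappa>1$, reweighting gains less than a factor $\kappa$, while its possible loss has no bound in terms of $\kappa$. Measured against the best second-stage estimating equation, no nonnegative weights have a better worst case than equal weights, even when chosen with knowledge of the model. For log-concave designs, the uncorrected standard error of the unweighted estimator is asymptotically too large by at most the sharp factor $2$, and reweighting multiplies the true asymptotic standard error by at most $3/2$. Finally, we construct an estimator that attains the best second-stage variance. It is asymptotically never worse than the weighted or the unweighted estimator, and it can be arbitrarily better than both.

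**Keywords:** synthetic variables, censored two-stage least squares, Kaplan–Meier estimator, relative efficiency, log-concavity.

## 1 Introduction

Instrumental variable analysis of event times has to account for both confounding and censoring. A convenient approach replaces the censored outcome by a synthetic variable with the same conditional mean and then applies least squares. Such variables were introduced by Koul, Susarla and Van Ryzin (1981) and Leurgans (1987), and their large-sample theory was developed further by Zhou (1992) and Lai, Ying and Zheng (1995). Related instrumental variable methods use inverse probability of censoring weights (Beyhum, 2021) or their augmented versions (Bu et al., 2026).

Zhuang et al. (2025) combine Leurgans' variable with TSLS in the accelerated failure time (AFT) model. They raise two objections to direct substitution. The synthetic outcomes share an estimated censoring distribution, which invalidates the classical variance estimator. They also have unequal variances, which makes least squares inefficient. The resulting censored TSLS (cTSLS) method corrects the variance estimator and reweights the second stage. Its weights, however, are derived for a known censoring distribution. This leaves open whether they help when that distribution is estimated, and how far better weights could go.

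Several ingredients of an answer are known. Estimating observation probabilities can reduce variance (Robins, Rotnitzky and Zhao, 1994). For regression with Kaplan–Meier censoring weights, Overgaard (2024) shows that the usual sandwich estimator is conservative and that none of three common procedures dominates the others. In ordinary linear models, the cost of incorrect weights is governed by the Kantorovich inequality (Tukey, 1948; Bloomfield and Watson, 1975). Newey (2004) gives a general account of optimal estimating equations within a prescribed class. To our knowledge, earlier work does not determine which efficiency losses can occur for synthetic outcomes, or whether any choice of weights avoids them.

This paper answers both questions for one instrument and any fixed number of observed covariates, under the boundedness, independence and follow-up conditions of Section 2.1. The main result is a lower bound for all nonnegative weights, together with a matching upper bound for the unweighted estimator. When the structural error has smaller variance than the reduced-form error, inverse-variance weights have a strictly worse worst case than equal weights. The upper bounds use the classical Kantorovich argument. The lower bounds come from explicit AFT models, in one of which the optimal estimator requires a sign pattern that weighting cannot produce. We also prove a sharp moment inequality that limits the harm of reweighting in log-concave designs, and we construct the optimal second stage.

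Section 2 states the results. Section 3 gives a numerical example, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Method

### 2.1 Notation and preliminaries

#### 2.1.1 Model and Assumptions

Let $Z$ be a scalar instrument, $D$ a vector of observed covariates, $X$ the exposure and $Y$ the log event time. The model is

$$
X=\alpha_0+\alpha_1Z+\alpha_2^\top D+\epsilon_1,\qquad
Y=\beta_0+\beta_1X+\beta_2^\top D+\epsilon_2 ,
$$

and the target is $\beta_1$. With $C$ the log censoring time, we observe $n$ independent copies of $(Z,D,X,\tilde Y,\delta)$, where $\tilde Y=\min(Y,C)$ and $\delta=1(Y\le C)$. Write

$$
S=(1,Z,D^\top)^\top,\quad \mu_X=\alpha^\top S,\quad R=(1,\mu_X,D^\top)^\top,\quad M=\beta^\top R .
$$

The reduced-form error is $\xi=Y-M=\beta_1\epsilon_1+\epsilon_2$. Let $H(t)=P(Y>t)$, and let $\tau$ be the upper endpoint of the support of $Y$. We assume the following throughout.

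- **(A1)** $S$, $(\epsilon_1,\epsilon_2)$ and $C$ are mutually independent. The variables $S,\epsilon_1,\epsilon_2$ are bounded, the errors have mean zero, and $\xi$ and $\epsilon_2$ have positive variances.
- **(A2)** $E(RR^\top)$ is nonsingular.
- **(A3)** $C$ is bounded below, $P(C>\tau)>0$, and $Y$ and $C$ have no common atom.

Put

$$
\sigma^2=\operatorname{Var}(\xi),\qquad \lambda=\operatorname{Var}(\epsilon_2)/\sigma^2 .
$$

Ordinary regression, in which $\epsilon_1=0$, has $\lambda=1$.

Let $G$ be the distribution function of $C$. Set $A(t)=1/\{1-G(t)\}$ for $t<\tau$ and $A(t)=A(\tau-)$ for $t\ge\tau$. Define $\hat A$ in the same way from the Kaplan–Meier estimator $\hat G$ and $\hat\tau=\max_i\tilde Y_i$. Leurgans' variable and its feasible version are

$$
Y^*=\tilde Y+\int_{-\infty}^{\tilde Y}\{A(t)-1\}\,dt,\qquad
\hat Y^*=\tilde Y+\int_{-\infty}^{\tilde Y}\{\hat A(t)-1\}\,dt .
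$$

#### 2.1.2 Second-Stage Estimators and Their Variances

The first stage is ordinary least squares, and $\hat R$ denotes $R$ with $\mu_X$ replaced by its fitted value $\hat\mu_X$. We consider second stages of the form

$$
\sum_{i=1}^n \hat h(S_i)\,(\hat Y_i^*-\hat\beta^\top\hat R_i)=0, \tag{1}
$$

where the *multiplier* $\hat h$ has the dimension of $R$. Weighted cTSLS uses $\hat h=\omega(S)\hat R$ with $\omega\ge0$.

Let $\iota$ be the coordinate vector selecting $\beta_1$. If $\hat h$ converges to $h$, its *contrast* is $w=\iota^\top\{E(hR^\top)\}^{-1}h$. Every contrast belongs to the affine space

$$
\mathcal W=\{w(S): \|w\|^2:=E(w^2)<\infty,\ E(wR)=\iota\}.
$$

The unweighted estimator has contrast $w_0=\iota^\top\{E(RR^\top)\}^{-1}R$. For every $w\in\mathcal W$, the difference $w-w_0$ is orthogonal to $R$, and hence to $w_0$.

The following lemma makes the variance in Theorem 1 of Zhuang et al. (2025) explicit and allows general multipliers.

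**Lemma 1.** *Assume (A1)–(A3). Let $h$ be bounded, with $E(hR^\top)$ nonsingular and contrast $w$. Suppose that $\hat h\to h$ uniformly in probability. Suppose also that, with probability tending to one, the coordinates of $\hat h$ lie in a fixed class whose sup-norm entropy at scale $\eta$ is $O(1/\eta)$. Then $\hat\beta_1$ is asymptotically linear and $\sqrt n(\hat\beta_1-\beta_1)\to N\{0,V(w)\}$ in distribution, where*

$$
V(w)=\lambda\sigma^2\|w_0\|^2+\sigma^2\|w-w_0\|^2+\int H(t)\operatorname{Var}\{w(S)(Y-t)\mid Y>t\}\,dA(t). \tag{2}
$$

*In addition, $\sup_t|\hat A(t)-A(t)|\to0$ in probability.*

Appendix A proves Lemma 1. Its conditions hold for any fixed bounded weight function with $E(\omega RR^\top)$ nonsingular.

Define

$$
v(S)=\operatorname{Var}(Y^*\mid S)=\sigma^2+\int E\{(Y-t)_+^2\mid S\}\,dA(t),\qquad
m_w(t)=E\{w(S)(Y-t)\mid Y>t\},
$$

and the quadratic forms

$$
Q_G(w)=E(vw^2),\qquad Q(w)=Q_G(w)-\int H m_w^2\,dA .
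$$

Then $\sigma^2\|w\|^2\le Q(w)\le Q_G(w)$, and on $\mathcal W$,

$$
V(w)=(\lambda-1)\sigma^2\|w_0\|^2+Q(w). \tag{3}
$$

If the true $G$ were used, the variance would be $V_G(w)$, given by (3) with $Q_G$ in place of $Q$.

The weights targeted by cTSLS are $\omega=1/v$. Their contrast, denoted $w_1$, minimizes $V_G$ over $\mathcal W$ by Aitken's theorem. We compare five quantities.

| Symbol | Definition | Meaning |
|---|---|---|
| $V_{\rm un}$ | $V(w_0)$ | variance without weights |
| $V_{\rm rw}$ | $V(w_1)$ | variance with weights $1/v$ |
| $V_+$ | infimum of $V$ over bounded $\omega\ge0$ with $E(\omega RR^\top)$ nonsingular | variance with the best weights for the given model |
| $V_{\rm opt}$ | $\min_{\mathcal W}V$ | variance with the best second stage |
| $V_{\rm naive}$ | $V_G(w_0)$ | variance reported by the uncorrected sandwich formula without weights |

The last interpretation holds because Lemma 1 gives $\max_i|\hat Y_i^*-Y_i^*|\to0$ in probability. In every model, $V_{\rm opt}\le V_+\le\min(V_{\rm un},V_{\rm rw})$ and $V_{\rm un}\le V_{\rm naive}$.

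### 2.2 Worst-Case Efficiency of Reweighting

For $\kappa>1$ and $\lambda>0$, let $\mathcal P(\kappa,\lambda)$ contain all models satisfying (A1)–(A3) with variance ratio $\lambda$ and $v\le\kappa\sigma^2$ almost surely. In these models the weights $1/v$ vary by at most a factor $\kappa$. Define

$$
\Gamma=\left\{\frac{\kappa+\lambda}{\sqrt\kappa+\sqrt{\lambda(\kappa+\lambda-1)}}\right\}^2,
\qquad
\Lambda=1+\frac{(\kappa-1)^2}{4\kappa\lambda}.
$$

**Theorem 1.** *All suprema below are over $\mathcal P(\kappa,\lambda)$.*

*(a) We have $1<\Gamma<\kappa$ and*

$$
\sup\frac{V_+}{V_{\rm opt}}=\sup\frac{V_{\rm un}}{V_{\rm opt}}=\sup\frac{V_{\rm un}}{V_{\rm rw}}=\Gamma .
$$

*(b) If $\lambda\ge1$, then $\sup V_{\rm rw}/V_{\rm opt}=\Gamma$. If $\lambda<1$, then*

$$
\sup\frac{V_{\rm rw}}{V_{\rm opt}}=\sup\frac{V_{\rm rw}}{V_{\rm un}}=\Lambda>\Gamma .
$$

*(c) We have $\sup V_{\rm naive}/V_{\rm un}=1+(\kappa-1)/\lambda$.*

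Appendix B proves Theorem 1. By part (a), equal weights are minimax for the ratio to $V_{\rm opt}$, even among rules that know the model. For fixed $\lambda$, the unavoidable loss $\Gamma$ grows like $\kappa/(1+\sqrt\lambda)^2$.

At $\lambda=1$, both $\Gamma$ and $\Lambda$ equal the Kantorovich constant $(1+\kappa)^2/(4\kappa)$. The first stage breaks this symmetry between gain and loss. For any fixed $\kappa>1$, the gain from reweighting stays below $\kappa$, whereas the loss $\Lambda$ diverges as $\lambda\to0$.

Theorem 1 concerns fixed weight functions and estimates of them that satisfy Lemma 1. The next result allows any nonnegative function of $(Z,D)$, chosen after seeing both the data and the true $\beta_1$. It therefore covers every iterate of the algorithm of Zhuang et al. (2025), whether or not its weights converge. Let $\hat\beta_1(\omega)$ denote the estimator with weights $\omega$.

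**Theorem 2.** *Fix $\lambda>0$ and $\eta>0$. For every sufficiently large $\kappa$, there is a model in $\mathcal P(\kappa,\lambda)$ under which*

$$
\sqrt n\,\inf_{\omega\ge0}|\hat\beta_1(\omega)-\beta_1|\to\zeta\quad\text{in distribution},\qquad
E(\zeta^2)\ge(1-\eta)\,\Gamma\,V_{\rm opt}.
$$

*The infimum is taken separately in each sample, over functions of $(Z,D)$ for which the weighted regression is nonsingular.*

Appendix C proves Theorem 2.

### 2.3 Log-Concave Designs

The models that approach the bounds in Theorem 1 have discrete instruments. Log-concavity limits how much variance the Kaplan–Meier estimator can remove from the unweighted estimator. The reason is the following inequality, in which degenerate log-concave laws are allowed.

**Lemma 2.** *If $(W,T)$ is a bounded log-concave random vector in the plane and $E(W)=0$, then*

$$
\{E(WT_+)\}^2\le\tfrac34\,P(T>0)\,E(W^2T_+^2). \tag{4}
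$$

Call the design *log-concave* if $(Z,D)$ has a log-concave law, or if $Z$ given $D$ has a log-concave law whose mean is affine in $D$. The second case permits discrete covariates. No shape condition is placed on the errors or the censoring time.

**Theorem 3.** *Among models satisfying (A1)–(A3) with a log-concave design and any fixed $\lambda>0$:*

*(a) $V_{\rm un}\le V_{\rm naive}\le4V_{\rm un}$, and the constant $4$ cannot be lowered;*

*(b) $V_{\rm rw}\le\frac94V_{\rm un}$;*

*(c) the ratio $\min(V_{\rm un},V_{\rm rw})/V_{\rm opt}$ is unbounded.*

Appendix D proves Lemma 2 and Theorem 3. In these designs the uncorrected Wald interval for the unweighted estimator is asymptotically valid and at most twice as long as the corrected one. Part (c) shows that the room for improvement remains unlimited.

### 2.4 The Optimal Second Stage

Let $\rho(x)=E(\xi-x)_+$. On a compact convex set $\mathcal S$ containing the support of $S$, consider the coordinatewise equation

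$$
v(s)h(s)-\int\rho\{t-M(s)\}\,m_h(t)\,dA(t)=R(s). \tag{5}
$$

A solution has the form $h=\{R+\psi(M)\}/v$. It keeps the weights $1/v$ and adds a function of the linear predictor to the multiplier. The following procedure estimates it without tuning parameters.

> **Algorithm 1: Optimal second stage**
>
> 1. Compute the unweighted estimator and its fitted values $\hat M_i$.
> 2. Let $\hat F$ be the distribution with mass proportional to $\delta_i\hat A(\tilde Y_i-)$ at $\tilde Y_i-\hat M_i$. Let $\hat\sigma^2$ be its variance, and set $\hat\rho(x)=\int(e-x)_+\,d\hat F(e)$.
> 3. Set $\hat v_i=\hat\sigma^2+\iint(\hat M_i+e-t)_+^2\,d\hat F(e)\,d\hat A(t)$.
> 4. With $0/0=0$, solve the linear system
> $$
> \hat v_ih_i-\int\hat\rho(t-\hat M_i)\,
> \frac{\sum_jh_j\hat\rho(t-\hat M_j)}{\sum_j\{1-\hat F(t-\hat M_j)\}}\,d\hat A(t)=\hat R_i,\qquad i=1,\dots,n .
> $$
> 5. Solve (1) with $\hat h(S_i)=h_i$.

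**Theorem 4.** *Under (A1)–(A3), equation (5) has a unique continuous solution, and its contrast minimizes $V$ over $\mathcal W$. The estimator from Algorithm 1 satisfies $\sqrt n(\hat\beta_1-\beta_1)\to N(0,V_{\rm opt})$ in distribution.*

Appendix E proves Theorem 4.

## 3 Numerical Example

Let $Z$ be a genotype taking the values $0,1,2$ with probabilities $0.04,0.32,0.64$. There are no covariates, $\mu_X=M=Z$, $\lambda=1$, and $\xi$ is uniform on $[-1/4,1/4]$. Let $C$ equal $5/4$ or $3$ with equal probability. Only subjects with $Z=2$ can be censored, and the overall censoring rate is 32%.

A contrast assigns coefficients $(x-1,\,1-2x,\,x)$ to the three genotype means. Formula (2) gives

$$
\frac{V}{\sigma^2}=\frac{(x-1)^2}{0.04}+\frac{(1-2x)^2}{0.32}+\frac{2x^2}{0.64}.
$$

At $Z=2$ we have $v=29\sigma^2$, so $V_G$ has the same form with $29x^2$ in place of $2x^2$. The table is calculated directly from these expressions.

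| Second stage | $x$ | $V/\sigma^2$ (estimated $G$) | $V_G/\sigma^2$ (known $G$) |
|---|---|---|---|
| Unweighted | $4/5$ | 4.125 | 31.125 |
| Weights $1/v$ | $20/53$ | 10.325 | 16.333 |
| Optimal | $10/13$ | 4.087 | 29.050 |

With known $G$, reweighting would nearly halve the variance. With estimated $G$, it multiplies the variance by about $2.5$. The synthetic outcomes at $Z=2$ are individually noisy, but the Kaplan–Meier estimator cancels most of that noise in their average. The weights suppress this informative group.

## 4 Discussion

Under (A1)–(A3), better weights cannot improve the worst case of unweighted censored TSLS, because weights do not account for the dependence among synthetic outcomes. Changing the multiplier as in (5) does account for it. These findings agree with the asymptotic theory of Zhuang et al. (2025), but they show that the advantage of weighting in their simulations is not general.

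The results have several restrictions. The upper bounds assume one instrument, bounded variables and censoring independent of the exposure. Zhuang et al. do not state these conditions, although our examples belong to their model. The extremal examples have small errors relative to the spread of $M$, so the constants describe worst cases and need not reflect typical data. We do not know whether $9/4$ in Theorem 3(b) is sharp.

Finally, $V_{\rm opt}$ is optimal within the class (1) and is not the semiparametric efficiency bound. Augmented or rank-based methods may do better, which would only increase the inefficiency of weighting established here. Algorithm 1 also requires solving $n$ linear equations, so it costs more than a weighted regression.

# Appendices

## A Proof of Lemma 1

Write $P_n$ for the sample average and $c$ for constants depending on the model.

**Known censoring distribution.** For $t<\tau$, let $L(t)=1(C>t)A(t)-1$. Use the filtration that contains all $(S_j,X_j,Y_j)$ initially and reveals the $C_j$ over time. The $L_j$ are orthogonal martingales with

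$$
d\langle L_j\rangle(t)=1(C_j\ge t)A(t-)\,dA(t),
$$

whose expectation is $dA(t)$. Direct integration gives

$$
Y^*-Y=\int_{-\infty}^YL(t)\,dt=\int(Y-t)_+\,dL(t). \tag{6}
$$

This proves $E(Y^*\mid S)=M$ and the formula for $v$.

**The Kaplan–Meier error.** Let $r(s)=\sum_j1(Y_j>s,\,C_j\ge s)$ and

$$
U_n(t)=\sum_j\int_{(-\infty,t]}\frac{1(Y_j>s)\,1\{r(s)>0\}}{\hat A(s-)\,r(s)}\,dL_j(s).
$$

Duhamel's identity (Gill, 1980, Section 3.2) states that $A(t)/\hat A(t)-1=U_n(t)$ for $t<\hat\tau$. Since $r(s)$ is binomial with success probability $H(s)/A(s-)$,

$$
E\frac{1\{r(s)>0\}}{r(s)}\le\min\left\{1,\frac{2A(s-)}{nH(s)}\right\}.
$$

Using $\hat A\ge1$, we obtain

$$
EU_n(t)^2\le c\int_{(-\infty,t]}\min\left\{1,\frac1{nH(s)}\right\}dA(s)\le\frac{c}{nH(t)}. \tag{7}
$$

Doob's inequality and dominated convergence give $\sup_{t<\tau}|U_n(t)|\to0$ in probability. Since $\hat\tau\to\tau$, also $\sup_t|\hat A-A|\to0$ in probability.

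**Expansion.** Let $\hat w=\iota^\top(P_n\hat h\hat R^\top)^{-1}\hat h$, which converges uniformly to $w$ in probability. By (1),

$$
\hat\beta_1-\beta_1=P_n\hat w(Y^*-M)-\beta_1P_n\hat w(\hat\mu_X-\mu_X)+P_n\hat w(\hat Y^*-Y^*).
$$

The variable $Y^*-M$ is bounded and has conditional mean zero. The entropy condition therefore makes the first term $P_nw(Y^*-M)+o_p(n^{-1/2})$ (van der Vaart, 1998, Theorem 19.5 and Lemma 19.24).

The vectors $S$ and $R$ span the same space, and the projection of $w$ on that space is $w_0$. Hence the second term is $-\beta_1P_nw_0\epsilon_1+o_p(n^{-1/2})$.

The third term equals

$$
-\int_{-\infty}^{\tau} U_n(t)\,\hat A(t)\,P_n\{\hat w\,1(\tilde Y>t)\}\,dt. \tag{8}
$$

The integrand vanishes below the lower bound of $C$. Fix $\eta>0$. Uniformly for $t\le\tau-\eta$, in probability,

$$
\frac n{\hat A(t-)r(t)}\to\frac1{H(t)},\qquad
\hat A(t)P_n\{\hat w\,1(\tilde Y>t)\}\to E\{w\,1(Y>t)\}.
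$$

By Lenglart's inequality, $U_n=\bar U_n+o_p(n^{-1/2})$ uniformly on this range, where

$$
\bar U_n(t)=P_n\int_{(-\infty,t]}\frac{1(Y>s)}{H(s)}\,dL(s).
$$

On $(\tau-\eta,\tau)$, inequality (7) and Cauchy–Schwarz give $E\{|U_n(t)|\,P_n1(\tilde Y>t)\}\le cn^{-1/2}$. Likewise $H(t)E|\bar U_n(t)|\le cn^{-1/2}$. Because $\hat A$ and $\hat w$ are bounded with probability tending to one, this interval contributes $O_p(\eta n^{-1/2})$ to both (8) and its approximation.

Letting $\eta\to0$ and applying Fubini's theorem, (8) becomes

$$
-P_n\int m_w(t)1(Y>t)\,dL(t)+o_p(n^{-1/2}).
$$

Together with (6), this gives the influence function

$$
w_0\epsilon_2+(w-w_0)\xi+\int\{w(S)(Y-t)-m_w(t)\}1(Y>t)\,dL(t). \tag{9}
$$

The three summands are uncorrelated, and their variances are the three terms of (2). Omitting (8) gives $V_G$. ∎

## B Proof of Theorem 1

### B.1 Upper bounds

Suppose that $u$ minimizes a positive definite form $B$ on $\mathcal W$, and that $aB\le Q\le bB$ with $a>0$. Put $y=B(u)$ and $q=\min_{\mathcal W}Q$. We claim that

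$$
Q(u)\le(a+b)y-aby^2/q. \tag{10}
$$

In the inner product defined by $B$, the form $Q$ is represented by an operator $\mathsf T$ with spectrum in $[a,b]$. Thus $\mathsf T+ab\mathsf T^{-1}\le(a+b)I$. For $w\in\mathcal W$ we have $\langle u,w\rangle=y$, so $y^2\le\langle u,\mathsf T^{-1}u\rangle Q(w)$. These two inequalities give (10).

Divide all forms by $\sigma^2\|w_0\|^2$. Then $V=\lambda-1+Q$ and $1\le q\le\kappa$.

**Equal weights.** Apply (10) with $B$ proportional to $\|\cdot\|^2$, so that $u=w_0$, $y=a=1$ and $b=\kappa$. This yields

$$
Q(w_0)\le1+\kappa-\frac\kappa q,\qquad
\frac{V_{\rm un}}{V_{\rm opt}}\le f(q):=\frac{\lambda+\kappa-\kappa/q}{\lambda-1+q}. \tag{11}
$$

The definition of $\Gamma$ gives

$$
(\lambda-1)\Gamma+2\sqrt{\kappa\Gamma}=\kappa+\lambda, \tag{12}
$$

and therefore

$$
(\lambda-1+q)\{\Gamma-f(q)\}=\left(\sqrt{\Gamma q}-\sqrt{\kappa/q}\right)^2 .
$$

Thus $f\le\Gamma$. Since $f>1$ on $(1,\kappa)$, we have $\Gamma>1$. The inequality $\Gamma<\kappa$ reduces to $\lambda<\kappa(\kappa+\lambda-1)$, which holds. Consequently $f$ attains $\Gamma$ at $q^*=\sqrt{\kappa/\Gamma}\in(1,\kappa)$. All three ratios in (a) are at most $V_{\rm un}/V_{\rm opt}\le\Gamma$.

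**Inverse-variance weights.** Apply (10) with $B=Q_G$, $a=1/\kappa$ and $b=1$. With $\theta=Q_G(w_1)/\kappa\le Q_G(w_0)/\kappa\le1$, it gives

$$
Q(w_1)\le\theta(1+\kappa)-\theta^2\kappa/q. \tag{13}
$$

Suppose $\lambda\ge1$. By (12),

$$
\Gamma q+\theta^2\kappa/q\ge2\theta\sqrt{\kappa\Gamma}=\theta\{1+\kappa-(\Gamma-1)(\lambda-1)\}.
$$

Hence $Q(w_1)\le\Gamma q+(\Gamma-1)(\lambda-1)$, which is $V_{\rm rw}\le\Gamma V_{\rm opt}$.

Suppose $\lambda<1$. The right side of (13) is at most $q(1+\kappa)^2/(4\kappa)$ for every $\theta$. Therefore

$$
\frac{V_{\rm rw}}{V_{\rm opt}}\le1+\frac{(\kappa-1)^2}{4\kappa}\,\frac q{\lambda-1+q}\le\Lambda .
$$

Taking $\theta=1$ shows that the middle expression also bounds $f(q)$. The last inequality is strict at $q=q^*>1$, so $\Gamma<\Lambda$.

**The uncorrected variance.** The upper bound in (c) follows from $Q_G(w_0)\le\kappa$ and $Q(w_0)\ge1$.

### B.2 A family of models

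Fix a bounded design, and take $\mu_X=Z$, $\beta_1=1$ and $M=Z+D$, or $M=Z$ if there is no covariate. Let $e,e'$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Set

$$
\xi=\sigma e,\qquad \epsilon_2=\sqrt\lambda\,\sigma e',\qquad \epsilon_1=\xi-\epsilon_2 .
$$

Choose $b>0$ and $t_0$ with $P(M=t_0)=0<P(M>t_0)$. Let $C=t_0$ with probability $b\sigma^2/(1+b\sigma^2)$, and $C=\tau+1$ otherwise. Then $dA$ is a single atom of size $b\sigma^2$.

Put $g=(M-t_0)_+$. As $\sigma\to0$, the conditional mean and second moment of $(Y-t_0)_+$ converge uniformly to $g$ and $g^2$, and $H(t_0)\to P(g>0)$. After division by $\sigma^2$, the two forms therefore converge in operator norm to

$$
Q_G(w)=E\{(1+bg^2)w^2\},\qquad
Q(w)=\|w\|^2+b\,P(g>0)\operatorname{Var}(wg\mid g>0). \tag{14}
$$

Since $V(w)/\sigma^2\ge\min(\lambda,1)\|w\|^2$, the relative error in $V$ tends to zero uniformly on $\mathcal W$. The contrast $w_1$ also converges. Thus every ratio of our five variances computed from (14) is a limit of ratios in models satisfying (A1)–(A3).

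If $g\in\{0,1\}$ and $b<\kappa-1$, these models belong to $\mathcal P(\kappa,\lambda)$ for small $\sigma$. By continuity, we may use $b=\kappa-1$ when computing suprema. Rescaling the design measure multiplies all variances by a common factor, so its masses need not sum to one.

### B.3 Three extremal designs

In each design, $t_0=2$ and $b=\kappa-1$. We describe a contrast by its coefficients $c_j$, equal to the mass of cell $j$ times the value of $w$ there. The constraint $E(wR)=\iota$ leaves one free parameter $x$. All forms are then quadratics in $x$ with positive limiting leading coefficients, so their minimizers converge as the mass $N$ below tends to infinity.

**Design 1: no nonnegative weights help.** Give the cells

$$
(Z,D)=(0,0),\ (0,1),\ (0,3),\ (1,2)
$$

the masses $N,N,1-p,p$, where $0<p<1$. Then $g=(0,0,1,1)$, and the contrasts are

$$
c=(1+2x,\ -2-3x,\ x,\ 1). \tag{15}
$$

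A weighted contrast is a nonnegative function times an affine function. Its signs cannot strictly alternate along the first three cells, which are collinear. Hence nonnegative weights require $-2/3\le x\le0$.

As $N\to\infty$, we have $\|w_0\|^2\to1/p$, and $Q$ decreases to

$$
\kappa\left(\frac1p+\frac{x^2}{1-p}\right)-(\kappa-1)(1+x)^2 .
$$

This convex function has negative slope at zero, so its minimum over $x\le0$ is at zero. After division by $\|w_0\|^2$, its unrestricted minimum and its value at zero are respectively

$$
q=\frac{\kappa}{1+(\kappa-1)p},\qquad \kappa-(\kappa-1)p=1+\kappa-\frac\kappa q .
$$

Thus $V_+/V_{\rm opt}\to f(q)$. Choosing $p$ so that $q=q^*$ gives the limit $\Gamma$. This establishes the first two suprema in (a), and (b) for $\lambda\ge1$.

**Design 2: reweighting has its largest gain.** Give the cells $(0,0),(0,3),(1,0),(1,2)$ the masses $N,N,1-p,p$. The last two coefficients are $1-x$ and $x$. The difference $Q_G-Q=(\kappa-1)(c_2+c_4)^2/(N+p)$ vanishes in the limit, and

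$$
\|w\|^2\to\frac{(1-x)^2}{1-p}+\frac{x^2}p,\qquad
Q_G(w)\to\frac{(1-x)^2}{1-p}+\frac{\kappa x^2}p . \tag{16}
$$

In the limit, the weights $1/v$ are therefore optimal, with $q=(1-p+p/\kappa)^{-1}$. Equal weights give $x=p$, $\|w_0\|^2=1$ and $Q(w_0)=1+\kappa-\kappa/q$. Choosing $q=q^*$ gives $V_{\rm un}/V_{\rm rw}\to\Gamma$, which completes (a).

**Design 3: reweighting causes a loss.** There is no covariate, and $Z=0,1,3$ has masses $N,1-p,p/9$. The last two coefficients are $1-x$ and $x/3$, and (16) holds again. Only one cell has $g>0$, so now $Q(w)=\|w\|^2$. Equal weights are optimal, with limiting variance $\lambda$.

For $p=\kappa/(1+\kappa)$, the limiting minimizer of $Q_G$ is $x=1/2$, where $Q=(1+\kappa)^2/(4\kappa)$. Thus $V_{\rm rw}/V_{\rm un}\to\Lambda$, completing (b). Finally, $Q_G(w_0)\to1-p+\kappa p$, and letting $p\to1$ proves (c). ∎

## C Proof of Theorem 2

Use Design 1 with $p=1/(1+\sqrt\lambda)$. With probability tending to one, all four cells occur and $\hat\alpha_1\ne0$. For any admissible weights, $\hat\alpha_1\hat\beta_1(\omega)$ is the coefficient of $Z$ in the weighted regression of $\hat Y^*$ on $S$. It is therefore a combination of the four cell means with coefficients (15).

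The sign argument of Design 1 holds in every such sample, so $x\in[-2/3,0]$. Omitting the third cell gives $x=0$, and omitting the second gives $x=-2/3$. By continuity, the attainable estimates form exactly the interval between these two estimates.

By Lemma 1, their scaled errors converge jointly to a centered Gaussian pair $(\zeta_0,\zeta_1)$, where $\zeta_0$ corresponds to $x=0$. The stated convergence follows, with

$$
\zeta=\min_{0\le\theta\le1}|(1-\theta)\zeta_0+\theta\zeta_1| .
$$

Let $a=1+2p/\{3(1-p)\}$ and $\zeta'=\zeta_1-a\zeta_0$. Since $a\ge1$, we have $\zeta\ge|\zeta_0|-|\zeta'|$. Hence

$$
(E\zeta^2)^{1/2}\ge(E\zeta_0^2)^{1/2}-(E\zeta'^2)^{1/2}. \tag{17}
$$

Now let $\sigma\to0$ and then $N\to\infty$. The censoring term in (14) is $(\kappa-1)p(1-p)$ times the squared difference between the values of $w$ on the last two cells. For (15), that difference is $1/p-x/(1-p)$. Our choice of $a$ cancels it in the combination defining $\zeta'$.

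The other terms of the influence function (9) do not involve $\kappa$, and $V_{\rm opt}\ge\lambda\sigma^2\|w_0\|^2$. The limit of $E\zeta'^2/V_{\rm opt}$ is therefore bounded by a constant depending only on $\lambda$.

The limit of $E\zeta_0^2/V_{\rm opt}$ is $f(q)$ with $q=\kappa/\{1+(\kappa-1)p\}$. As $\kappa\to\infty$,

$$
f(q)\sim\frac{\kappa(1-p)}{\lambda-1+1/p}=\frac\kappa{(1+\sqrt\lambda)^2}\sim\Gamma .
$$

For large $\kappa$, inequality (17) thus gives the result in a model sufficiently close to these limits. ∎

## D Proofs of Lemma 2 and Theorem 3

### D.1 Proof of Lemma 2

We use the localization method of Lovász and Simonovits (1993), in the following form due to Fradelizi and Guédon (2004).

> Let $f_1,f_2$ be upper semicontinuous real functions on a compact convex subset of $\mathbb R^d$. Among log-concave probability measures $\nu$ on this set with $\int f_1\,d\nu\ge0$, if there are any, the supremum of $\int f_2\,d\nu$ is attained at a point mass with $f_1\ge0$, or at a measure on a segment with log-affine density and $\int f_1\,d\nu=0$.

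Replacing $W$ by $-W$ if needed, assume $E(WT_+)\ge0$. Then (4) is equivalent to

$$
E\{2cWT_+-c^2W^2T_+^2-\tfrac341(T>0)\}\le0\quad\text{for all }c>0 .
$$

Fix $c$, take this upper semicontinuous integrand as $f_2$, and take $f_1=-W$. At a point with $W\le0$ the integrand is nonpositive. It remains to prove (4) on a segment with log-affine density and $E(W)=0$.

The claim is trivial if $T$ is constant or $P(T>0)=0$. Otherwise $T$ has density proportional to $e^{\gamma t}$ on an interval $[s_0,s_1]$, and $W$ is a multiple of $T-\mu$, where $\mu=E(T)$. By homogeneity, take $W=T-\mu$. Put

$$
J=(T-\mu)T,\qquad a=\max(\mu,0),\qquad d=|\mu|,\qquad \ell=s_1-a .
$$

Since $J\le0$ when $0<T\le a$,

$$
0\le\operatorname{Cov}(T,T_+)=E\{J1(T>0)\}\le E\{J1(T>a)\}. \tag{18}
$$

Given $T>a$, the variable $x=T-a$ has density proportional to $e^{\gamma x}$ on $(0,\ell)$, and $J=x(x+d)$. Let $\Phi$ be the distribution function of $x$. We claim that if $k>0$ satisfies

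$$
\frac1x+\frac1{x+d}\ge k\,\frac{\Phi'(x)}{\Phi(x)}\quad\text{on }(0,\ell), \tag{19}
$$

then

$$
\{E(J\mid T>a)\}^2\le\frac{2k+1}{(k+1)^2}\,E(J^2\mid T>a). \tag{20}
$$

To see this, work conditionally on $T>a$. The variable $U=\Phi(x)$ is uniform, and (19) says that $J/U^k$ is nondecreasing. Rescale $J$ to have the same mean as $U^k$. Then $J-U^k$ changes sign at most once, from negative to positive, while $J+U^k$ increases. Thus $E(J^2)\ge E(U^{2k})$, which gives (20).

If $\gamma\le0$, then $\Phi'/\Phi\le1/x$, so (19) holds with $k=1$. Inequalities (18) and (20) give (4).

If $\gamma>0$, rescale $T$ so that $\gamma=1$. Then $s_1-T$ is a unit exponential variable conditioned on an upper bound, so $\ell\le s_1-\mu\le1$. Using $\coth y\le1/y+y/3$,

$$
\frac{\Phi'(x)}{\Phi(x)}=\frac12+\frac12\coth\frac x2\le\frac1x+\frac23\qquad(0<x\le1).
$$

If $\ell+d\le3/2$, then (19) again holds with $k=1$. This case includes $\mu\le0$, for which $\ell+d=s_1-\mu\le1$.

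In the remaining case, $\mu>0$ and $s_1=\ell+d>3/2$. Now (19) holds with $k=1/2$, giving the constant $8/9$ in (20). It suffices to show that $P(T>\mu\mid T>0)\le27/32$.

If $s_0<0$, this probability equals

$$
\frac{1-e^{-\ell}}{1-e^{-s_1}}\le\frac{1-e^{-1}}{1-e^{-3/2}}<\frac{27}{32}.
$$

If $s_0\ge0$, the probability is $P(T>\mu)$. The distribution function $F_T$ is log-concave, so Jensen's inequality gives $\log F_T(\mu)\ge E\log F_T(T)=-1$. Hence $P(T>\mu)\le1-e^{-1}<27/32$. ∎

### D.2 Proof of Theorem 3

**(a)** The contrast $w_0$ is affine in $(Z,D)$ and has mean zero. If $(Z,D)$ is log-concave, apply Lemma 2 to $(w_0,Y-t)$ conditionally on $\xi$. For the second type of design, $w_0$ is proportional to $Z-E(Z\mid D)$, and we condition on $(D,\xi)$. In either case, averaging the conditional inequality by Cauchy–Schwarz gives

$$
H(t)m_{w_0}(t)^2\le\tfrac34E\{w_0^2(Y-t)_+^2\}.
$$

Integrating against $dA$ yields $V_G(w_0)-V(w_0)\le\frac34V_G(w_0)$.

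For sharpness, use (14) with $M=Z$ uniform on $[-1,1]$. As $b\to\infty$,

$$
\frac{V_{\rm naive}}{V_{\rm un}}\to\frac{E(Z^2g^2\mid g>0)}{\operatorname{Var}(Zg\mid g>0)} .
$$

As $t_0\uparrow1$, the conditional law of $Zg/(1-t_0)$ tends to the uniform law on $[0,1]$. The ratio tends to $(1/3)/(1/12)=4$.

**(b)** Since $w_1$ minimizes the quadratic $V_G$ on $\mathcal W$, reflection through $w_1$ gives $V_G(2w_1-w_0)=V_G(w_0)$. The influence function (9) is affine in $w$, so $\sqrt V$ is convex. Using $V\le V_G$ and part (a),

$$
\sqrt{V(w_1)}\le\tfrac12\sqrt{V(w_0)}+\tfrac12\sqrt{V(2w_1-w_0)}
\le\tfrac12\sqrt{V(w_0)}+\tfrac12\sqrt{V_G(w_0)}\le\tfrac32\sqrt{V(w_0)} .
$$

**(c)** Use (14) with $M=Z$, design measure $d\nu=e^z\,dz$ on $[0,\ell]$, $t_0=1$ and $b=e^{3\ell/2}$. We let $\ell\to\infty$.

Define $u(z)=e^{-\ell}/(z-1)$ on $[2,\ell]$ and $u=0$ on $(1,2)$. On $[0,1]$, let $u$ be the constant that makes $\int u\,d\nu=0$. This constant is $O(1/\ell)$, so $\int zu\,d\nu\to1$ and $\|u\|^2=O(\ell^{-2})$.

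On $\{g>0\}$, the product $ug$ differs from the constant $e^{-\ell}$ only on $(1,2)$. The censoring term in (14) is therefore $O(be^{-2\ell})=O(e^{-\ell/2})$. Normalizing $u$ to lie in $\mathcal W$ gives $V_{\rm opt}=O(\ell^{-2})$.

Comparison with a fixed contrast supported on $[0,1]$ shows that $Q_G(w_1)=O(1)$. By Cauchy–Schwarz,

$$
\left(\int_1^\ell z|w_1|\,d\nu\right)^2\le Q_G(w_1)\int_1^\ell\frac{z^2e^z}{1+b(z-1)^2}\,dz=O(b^{-1/2}+e^\ell/b)\to0 .
$$

Hence $\int_0^1zw_1\,d\nu\to1$, so $\|w_1\|$ and $V_{\rm rw}$ stay bounded away from zero. By (b), so does $V_{\rm un}$. ∎

## E Proof of Theorem 4

**The population equation.** Write (5) as $vh-\mathsf Kh=R$. On the support of $dA$ we have $|m_h|\le c\|h\|_\infty$, and $\rho$ is 1-Lipschitz. Thus $\mathsf K$ maps the unit ball of $C(\mathcal S)$ to a bounded, uniformly Lipschitz family, and $v^{-1}\mathsf K$ is compact.

Since $E\{u\,\rho(t-M)\}=H(t)m_u(t)$, the bilinear form of $Q$ is

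$$
Q(u,h)=E\{u(vh-\mathsf Kh)\}.
$$

If $vh=\mathsf Kh$, then $Q(h)=0$, so $h=0$ almost surely. It follows that $\mathsf Kh$, and hence $h$, vanishes on all of $\mathcal S$. The Fredholm alternative gives a unique continuous solution of (5).

The coordinates of this solution are linearly independent in $L^2$, because those of $R$ are. The matrix $E(hR^\top)$ is their Gram matrix under $Q$, so it is nonsingular. The corresponding contrast satisfies $Q(u,w)=0$ whenever $E(uR)=0$. It therefore minimizes $Q$, and hence $V$, over $\mathcal W$.

**The estimated equation.** Step 4 of Algorithm 1 is (5) under a fitted law. In that law, $S$ has its empirical distribution, the error is independent with distribution $\hat F$, and $(M,A)$ is replaced by $(\hat M,\hat A)$. The quadratic form of the system is at least $\hat\sigma^2\sum_ih_i^2$, so it is uniquely solvable when $\hat\sigma>0$. Extend the solution to $\mathcal S$ by

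$$
\hat h=(\hat R+\hat{\mathsf K}\hat h)/\hat v. \tag{21}
$$

Lemma 1, together with the law of large numbers, gives uniform consistency of $\hat A$, $\hat R$ and $\hat M$. Because $E\{\delta A(Y-)\mid S,Y\}=1$, we also have $\hat F\to F$ weakly in probability, where $F$ is the law of $\xi$. From any subsequence, pass to a further one along which these convergences, and weak convergence of the empirical law of $S$, hold almost surely. The supports of $\hat F$ are then uniformly bounded, and $\hat v$ and $\hat\rho$ converge uniformly on bounded sets.

Let $h_n\to h_\infty$ in $C(\mathcal S)$, and let $t_n\to t$, where $t<\tau$ is a continuity point of $H$. The fitted conditional mean $\hat m_{h_n}(t_n)$ converges to $m_{h_\infty}(t)$, and these means are uniformly bounded. By (A3), such points $t$ carry all the mass of $dA$. Since $d\hat A\to dA$ weakly, the extended continuous mapping theorem gives $\hat{\mathsf K}h_n\to\mathsf Kh_\infty$ pointwise. The functions are uniformly Lipschitz, so the convergence is uniform.

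We finish with the collective compactness argument of Anselone (1971), applied to each coordinate. If $\|\hat h\|_\infty$ diverged along a subsequence, (21) would make $\hat h/\|\hat h\|_\infty$ uniformly Lipschitz. By Arzelà–Ascoli, it would have a limit point of norm one solving the homogeneous equation, which is impossible. Thus $\hat h$ is bounded and uniformly Lipschitz, and every limit point solves (5). Uniqueness gives $\hat h\to h$ uniformly in probability.

By (21), $\hat h=f_1(\hat M)\hat R+f_2(\hat M)$, where $f_1,f_2$ are functions of one variable. With probability tending to one, their sup norms and Lipschitz constants are bounded by a fixed constant, as are the coefficients of $\hat M$ and $\hat R$. This class has sup-norm entropy $O(1/\eta)$. Lemma 1 now gives the limit $N(0,V_{\rm opt})$. ∎
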